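\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}

\title{Nothing lost in translation? A short proof that ReLU networks inherit the local minima of affine models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldblum et al.\ showed that every local minimum of a rank-constrained affine model reappears as a local minimum of a ReLU multilayer perceptron. Here we: (1) prove their theorem at full strength in two paragraphs, replacing their singular value decomposition, block matrices, and bias calculations by one telescoping identity; (2) show that the feature our network shares with theirs, namely that its ReLUs act as the identity on the data, cannot in general be avoided.
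\end{abstract}

\section{Introduction}

Deep linear networks trained with squared loss have, under mild conditions on the data, no suboptimal local minima \citep{kawaguchi}. Networks with ReLU activations behave differently, and one reason is that they can imitate a linear model on the training set and keep doing so when their parameters are perturbed. \citet[Theorem~1]{goldblum} make this precise for multilayer perceptrons (MLPs) of any depth and any widths: each local minimum of the affine model, with rank bounded by the smallest width, yields a local minimum of the MLP with the same training predictions.

Their proof is elementary, but it rests on a lemma that builds the network matrix by matrix. In this note, we prove the theorem without that calculation. We address two points:
\begin{itemize}
\item A shorter proof: We place a copy of the image of the affine model in each hidden layer, and let each layer map one copy to the next. A single identity then shows both that all neurons are active and that the output is correct. The whole argument is in Appendix~\ref{app:proof}, and it uses no lemma or cited result.
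\item The role of active neurons: Like earlier authors, we keep the data where the ReLU is the identity. An example shows that the conclusion of the theorem can force this choice.
\end{itemize}

\section{Inherited local minima: How little does a proof need?}

\citet{yun} obtained local minima by making every neuron active on every training point, for one hidden layer, scalar output, and squared loss. Versions for deep networks were given by \citet{he} when the hidden layers are wider than the output, by \citet{ding} for squared loss, and by \citet{christof} for scalar output. These papers also prove, under further hypotheses, that the minima are suboptimal, which is a separate question from the one treated here. \citet{bai} lift critical points from shallow to deep networks by inserting one linearized layer at a time, each at least as wide as one of its neighbors. The proof of \citet{goldblum} is the simplest we know of the full statement, which allows vector outputs, bottleneck layers, and non-global minima of the affine problem.

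Our construction borrows a device from the approximation theory of narrow networks: apply an affine map before an activation, undo it afterward, and absorb both maps into the adjacent layers \citep{hanin,kidger}. We apply it to the image of the affine model. The rank constraint says exactly that this space fits inside every layer, so bottlenecks need no separate treatment.

Fix a depth $L\ge1$ and widths $n_0=m,\,n_1,\dots,\,n_L=n$, and let $s=\min_l n_l$. A parameter vector $\phi=(A_1,\bb_1,\dots,A_L,\bb_L)$ is a list of affine maps $H_l(\mathbf z)=A_l\mathbf z+\bb_l$ from $\R^{n_{l-1}}$ to $\R^{n_l}$. With $f$ the entrywise ReLU, the MLP is
\[
F_\phi=H_L\circ f\circ H_{L-1}\circ\dots\circ f\circ H_1 .
\]
The affine model is $G_{A,\bb}(\x)=A\x+\bb$ with $A\in\R^{n\times m}$, and its rank is that of $A$. Given a training set $\{(\x_i,y_i)\}_{i=1}^N$, a \emph{loss} $\Loss(F)$ is any real function of the predictions $F(\x_1),\dots,F(\x_N)$ and the labels. Local minima need not be strict, and those of a constrained problem are taken relative to the feasible set. Inequalities between vectors are entrywise.

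\begin{definition}
The \emph{partial products} of $\phi$ are the affine maps obtained by omitting the ReLUs:
\[
P_l^\phi=H_l\circ\dots\circ H_1,\qquad l=1,\dots,L.
\]
\end{definition}

\begin{theorem}[\citealp{goldblum}]\label{thm:main}
Let $(A',\bb')$ be a local minimum of $\Loss(G_{A,\bb})$ subject to $\rank A\le s$. Then $\phi\mapsto\Loss(F_\phi)$ has a local minimum $\phi'$ such that $F_{\phi'}(\x_i)=G_{A',\bb'}(\x_i)$ for $i=1,\dots,N$.
\end{theorem}
\begin{proof}
Each hidden layer stores the prediction of the affine model in positive coordinates, and the next layer reads it back. Appendix~\ref{app:proof} gives the complete argument.
\end{proof}

The original statement assumes that $\Loss$ is continuous. We omit this hypothesis because neither proof uses it.

\begin{remark}[Other activations]
The proof needs only that the activation in each hidden layer is the identity on some nonempty open set $O_l\subseteq\R^{n_l}$. Shrink the embedding $E_l$ of Appendix~\ref{app:proof} before translating it, so that the $N$ predictions land in $O_l$, and read ``positive'' as ``in $O_l$'' throughout. This covers leaky ReLU, ELU, and hard tanh. Rescaling is used for the same purpose by \citet{he} and \citet{christof}.
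\end{remark}

\section{Comparison: Which steps disappear?}

Table~\ref{tab:compare} sets the two proofs side by side. The main saving is the removal of the matrix construction in Lemma~1 of \citet{goldblum}. There, the first layer introduces a large bias, the middle layers carry it along and supply biases to the unused neurons, and the last layer subtracts it. One must then follow the data through these layers to confirm positivity and the output. Here, every embedding is followed by its own left inverse, so nothing has to be tracked from layer to layer. Their network corresponds to one choice of our embeddings and left inverses, and the proof shows that none of its particular structure is needed.

\begin{table}[h]
\centering
\caption{The steps of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{p{0.2\textwidth}p{0.42\textwidth}p{0.27\textwidth}}
\toprule
Step & \citet{goldblum} & This note\\
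\midrule
Using the rank bound & Singular value decomposition and zero-padded block matrices & A comparison of dimensions\\[3pt]
Defining the layers & Six formulas: weights and biases for the first, middle, and last layers & $H_l=E_l\circ D_{l-1}$\\[3pt]
Positivity and output & A forward pass through those formulas, left to the reader & $P_l^{\phi'}=E_l\circ G$\\[3pt]
Nearby parameters & Continuity of the ReLU subnetworks, then of explicit formulas for the end-to-end weight and bias & Continuity of the $P_l^\phi$\\
\bottomrule
\end{tabular}
\end{table}

The logic of the last step is theirs. It is an instance of the standard fact that local minima pull back along continuous maps; see, for example, \citet{levin}. The use of active neurons is also shared with earlier work, and Appendix~\ref{app:comments} explains why we keep it.

\section{Conclusion}

Theorem~\ref{thm:main} follows from two observations. First, the image of an affine map of rank at most $s$ embeds in every hidden layer with the training predictions in the positive orthant. Second, near the resulting parameters, the network agrees on the data with a nearby affine map of rank at most $s$. Neither observation requires computing a weight or a bias.

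\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}\label{app:proof}

\setcounter{theorem}{0}
\begin{theorem}
Let $(A',\bb')$ be a local minimum of $\Loss(G_{A,\bb})$ subject to $\rank A\le s$. Then $\phi\mapsto\Loss(F_\phi)$ has a local minimum $\phi'$ such that $F_{\phi'}(\x_i)=G_{A',\bb'}(\x_i)$ for $i=1,\dots,N$.
\end{theorem}

\begin{proof}
Write $G=G_{A',\bb'}$. Its image $V$ is an affine space of dimension at most $s$, so for each $0<l<L$ there is an injective affine map $E_l:V\to\R^{n_l}$. Translate $E_l$ so that the $N$ vectors $E_l(G(\x_i))$ are positive, and let $D_l:\R^{n_l}\to V$ be an affine left inverse (project onto $E_l(V)$, then invert $E_l$). Put $D_0=G$, let $E_L$ be the inclusion of $V$ in $\R^n$, and let $\phi'$ consist of the layers $H_l=E_l\circ D_{l-1}$. In their composition each $D_l\circ E_l$ cancels, leaving
\[
P_l^{\phi'}=H_l\circ\dots\circ H_1=E_l\circ G,\qquad l=1,\dots,L.
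\]
Hence $P_L^{\phi'}=G$, and $P_l^{\phi'}(\x_i)>0$ for all $i$ and all $l<L$.

The coefficients of each $P_l^\phi$ are polynomials in $\phi$, so these finitely many strict inequalities persist for $\phi$ near $\phi'$. For such $\phi$, each ReLU in turn leaves its input $P_l^\phi(\x_i)$ unchanged, and therefore $F_\phi(\x_i)=P_L^\phi(\x_i)$. In particular, $F_{\phi'}(\x_i)=G(\x_i)$. The map $P_L^\phi$ has rank at most $s$, since it factors through the narrowest layer, and its coefficients tend to $(A',\bb')$ as $\phi\to\phi'$. By the local minimality of $(A',\bb')$, every $\phi$ close enough to $\phi'$ satisfies
\[
\Loss(F_\phi)=\Loss(P_L^\phi)\ge\Loss(G)=\Loss(F_{\phi'}).\qedhere
\]
\end{proof}

\subsection{Further comments on Theorem 1}\label{app:comments}

Nothing in this subsection is needed for the proof. Note first that the argument covers the degenerate cases as written. The rank of $A'$ may be less than $s$; if $A'=0$, then $V$ is a point; and if $L=1$, then the only layer is $E_1\circ D_0=G$.

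We now show that the conclusion of the theorem can force every ReLU to act as the identity on the data. Take any depth, all widths equal to $1$, squared loss, and $x_i=y_i=i$ for $i=1,2,3,4$. The identity map minimizes the affine problem. Let $\phi$ be any parameter vector with $F_\phi(x_i)=x_i$ for all $i$, and follow the four values $z_1,\dots,z_4$ through the network. They remain distinct because the outputs are distinct, and they remain in increasing or decreasing order because every operation is monotone. The ratio
\[
\rho=\frac{|z_4-z_1|}{|z_3-z_2|}
\]
is preserved by each affine layer. At a ReLU, distinctness allows at most one nonpositive input, which must be $z_1$ or $z_4$. So a ReLU strictly decreases $\rho$ if one of its inputs is negative, and preserves $\rho$ otherwise. Since $\rho=3$ at both the input and the output, no ReLU receives a negative input.

\end{document}
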